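\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\tran}{\mathcal{T}}
\newcommand{\gau}{\mathcal{G}}
\newcommand{\rem}{\mathcal{R}}
\newcommand{\pis}{\pi^*}
\newcommand{\eps}{\epsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
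\newcommand{\tvd}[2]{\norm{#1-#2}_{\mathrm{TV}}}

\title{Gaussian Minorization and a Short Mixing Proof for\\
Metropolized Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that each iteration of Metropolized Hamiltonian Monte Carlo (HMC), with
one leapfrog step of suitable size, contracts the Kullback--Leibler (KL)
divergence to its target by a factor $1-\frac{1}{2\kappa d}$. Here the target is
any logsmooth, strongly logconcave distribution on $\R^d$ with condition number
$\kappa$. This gives a short proof of the $\tilde O(\kappa d)$ mixing theorem of
Lee, Shen and Tian \cite{LST20}, with one logarithmic factor in place of three.
The proof exhibits a Gaussian kernel that makes up a constant fraction of every
transition, shows by the Pr\'ekopa--Leindler inequality that this kernel
contracts KL divergence, and concludes by convexity. It needs no gradient
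concentration, conductance, laziness, averaging of iterates, or boosting.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic problem in Bayesian computation is to draw a sample from a distribution
$\pis$ on $\R^d$ with density proportional to $e^{-f}$, given access to $f$ and
$\nabla f$. In the standard benchmark, $f$ is $L$-smooth and $\mu$-strongly
convex, and the cost is measured in terms of the dimension $d$, the condition
number $\kappa=L/\mu$, and the total variation error $\eps$.

This paper concerns Metropolized HMC with one leapfrog step
(Algorithm~\ref{alg:hmc}), also known as the Metropolis-adjusted Langevin
algorithm. Let $x^*$ minimize $f$. The main theorem of Lee, Shen and Tian
\cite[Theorem 4.7]{LST20} says that an algorithm started from
$\pi_0=\Nor(x^*,L^{-1}I_d)$ can reach error $\eps$ with
\begin{equation}\label{eq:lst}
O\left(\kappa d\,\log\frac{\kappa}{\eps}\,
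\log\left(d\log\frac{\kappa}{\eps}\right)\log\frac1\eps\right)
\end{equation}
iterations of this chain. The difficulty is that $\pi_0$ is a cold start: its
\emph{warmness} $\sup d\pi_0/d\pis$ can be exponentially large in $d$.

\subsection{Previous work}

Dwivedi, Chen, Wainwright and Yu \cite{DCWY19,CDWY20} analyzed the chain through
its conductance, and obtained the bound $\tilde O(\kappa d+\kappa^{1.5}\sqrt d)$
from $\pi_0$, where $\tilde O$ omits logarithmic factors. The proof of
\eqref{eq:lst} in \cite{LST20} establishes a concentration inequality for
$\norm{\nabla f}$ and controls rejections on the set where the gradient is small.
It then combines an isoperimetric inequality with blocking conductance to get
constant accuracy at a random time, and boosts the accuracy by a coupling
argument. From a warm start, $\tilde O(\kappa\sqrt d)$ iterations suffice
\cite{WSC22}; see also \cite{CLA21} and the simplified analysis in \cite{CG23}.
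The warm-start bounds grow polynomially in the logarithm of the warmness, and do
not imply \eqref{eq:lst}.

The closest line of work dispenses with exceptional sets. Andrieu, Lee, Power and
Wang \cite{ALPW24} derive cold-start bounds for random-walk Metropolis from an
acceptance estimate that holds at every point. For the present chain, Liu and
Tong \cite[Lemma 4.4]{LT26} prove such an estimate for step sizes
$\eta^2=O(1/(\kappa Ld))$. Qin \cite[Remark 2.4]{Qin26} obtains a right spectral
gap of order $1/(\kappa d)$ at $\eta^2=1/(Ld)$, the step size used here. We
therefore claim no novelty for the fact that rejections can be controlled
globally. A gap of this size, however, yields only $\tilde O(\kappa d^2)$
iterations from $\pi_0$. To remove the extra factor $d$ by the method of
\cite{CDWY20,ALPW24}, one must still bound the overlap of nearby transitions,
apply a Gaussian-type isoperimetric inequality, bound the conductance profile,
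convert it to a spectral profile, and integrate the latter for a lazy or positive
chain. This suggests the following question.

\begin{question}\label{q:main}
Does the cold-start bound \eqref{eq:lst} follow from a direct one-step
contraction?
\end{question}

One-step contraction in KL divergence is known for the proximal sampler
\cite{CCSW22}, and for the Gibbs sampler and some Metropolis-within-Gibbs schemes
\cite{ALZ24}. For Metropolized randomized HMC, Bou-Rabee \cite[Lemma 6.9]{BR26}
starts from KL contraction of the \emph{proposal} and converts it into a
restricted conductance bound. Table~\ref{tab:compare} lists the cold-start
results for Algorithm~\ref{alg:hmc} discussed above.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Reference} & \textbf{Iterations from $\pi_0$} & \textbf{Method}\\
\hline
\cite{CDWY20} & $\tilde O(\kappa d+\kappa^{1.5}\sqrt d)$ &
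conductance profile\\
\hline
\cite{LST20} &
$O(\kappa d\log\frac\kappa\eps\log(d\log\frac\kappa\eps)\log\frac1\eps)$ &
blocking conductance, boosting\\
\hline
Theorem~\ref{thm:main} &
$\lceil 2\kappa d\log(1+\frac{d\log\kappa}{4\eps^2})\rceil$ &
one-step KL contraction\\
\hline
\end{tabular}
\caption{Cold-start bounds for total variation error $\eps$.}
\label{tab:compare}
\end{table}

\subsection{Our contribution}

We answer Question~\ref{q:main} positively. Let $\tran$ be the kernel of
Algorithm~\ref{alg:hmc} with $\eta^2=1/(Ld)$. We show that for every distribution
$\rho$,
\[
\KL{\tran\rho}{\pis}\le\left(1-\frac{1}{2\kappa d}\right)\KL{\rho}{\pis}.
\]
Since $\KL{\pi_0}{\pis}\le\frac d2\log\kappa$, the cold start costs only a
logarithm. The resulting Theorem~\ref{thm:main} has the same hypotheses as
\cite[Theorem 4.7]{LST20}, improves on \eqref{eq:lst}, and applies to the last
iterate of the unmodified chain. Its proof occupies
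Sections~\ref{sec:minor} and~\ref{sec:mixing}. The only outside inputs are
textbook properties of KL divergence and the Pr\'ekopa--Leindler inequality.

\subsubsection{Gaussian minorization}

Co-coercivity of $\nabla f$ bounds the energy gained in a leapfrog step by a
multiple of the squared initial velocity, with no dependence on the position. The
velocity is Gaussian, so this bound can be absorbed into its variance. As a
result, $\tran=p\,\gau+(1-p)\rem$, where $p$ is bounded below by a constant,
$\gau$ is the proposal kernel with slightly smaller variance, and $\rem$ is some
Markov kernel.

\subsubsection{Mixing time analysis}

\paragraph{Splitting.} Decomposing a kernel along a minorization is a classical
device (see \cite{Num78}). Here neither $\gau$ nor $\rem$ need preserve $\pis$.
Our key observation is that this does not matter. We split both $\tran\rho$ and
$\pis=\tran\pis$, and compare the corresponding parts by joint convexity of KL
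divergence. The kernel $\rem$, which contains all the rejections, cannot increase
the divergence. It remains only to compare $\gau\rho$ with $\gau\pis$, so the
bias of $\gau$ never has to be estimated.

\paragraph{The Gaussian part.} It is known that a gradient step followed by
Gaussian noise contracts KL divergence: this follows by differentiating along the
heat flow and applying a log-Sobolev inequality \cite{VW19,CCSW22,KO24}. We give
a direct proof that raises no regularity issues. It combines a one-step form of
Wang's log-Harnack inequality \cite{Wan10} with the Pr\'ekopa--Leindler method of
Maurey \cite{Mau91} and Bobkov and Ledoux \cite{BL00}.

\subsection{Discussion}

From exponentially warm starts, the factor $\kappa d$ is necessary up to
logarithms \cite{LST21}. The gradient concentration theorem of \cite{LST20} plays
no role in our proof, although Appendix~\ref{app:grad} shows that the same tools
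recover it. Our argument does not give the warm-start rate, because the weight
$p$ is tiny once $\eta^2$ is much larger than $1/(Ld)$.

\begin{question}
Is there a comparably direct proof of the $\tilde O(\kappa\sqrt d)$ warm-start
bound?
\end{question}

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation and standard facts}

Norms are Euclidean and logarithms are natural. Throughout the body of the paper,
$d\ge1$, $0<\mu\le L$, and $f:\R^d\to\R$ is differentiable with
\begin{equation}\label{eq:assume}
\frac\mu2\norm{y-x}^2\le f(y)-f(x)-\inprod{\nabla f(x)}{y-x}\le\frac L2\norm{y-x}^2
\qquad\text{for all }x,y.
\end{equation}
Adding a constant to $f$ does not affect the algorithm, so we take $e^{-f}$ to be
exactly the density of $\pis$. We use three standard consequences of
\eqref{eq:assume} \cite[Section 2.1]{Nes04}. For $\theta\in[0,1]$,
$z=\theta x+(1-\theta)y$ and $\delta=\nabla f(y)-\nabla f(x)$,
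\begin{align}
\theta f(x)+(1-\theta)f(y)-f(z)&\ge\tfrac\mu2\,\theta(1-\theta)\norm{x-y}^2,
\label{eq:sc}\\
f(y)-f(x)&\le\inprod{\nabla f(y)}{y-x}-\tfrac1{2L}\norm{\delta}^2,
\label{eq:coco}\\
\inprod{\delta}{y-x}&\ge\max\left\{\mu\norm{y-x}^2,\ \tfrac1L\norm{\delta}^2\right\}.
\label{eq:mono}
\end{align}
For \eqref{eq:sc}, average the lower bounds on $f(x)$ and $f(y)$ based at $z$.
For the co-coercivity inequality \eqref{eq:coco}, bound $f(x+\delta/L)$ below by
the tangent plane at $y$ and above by the quadratic based at $x$. For
\eqref{eq:mono}, add the lower bound in \eqref{eq:assume} to its copy with $x$
and $y$ exchanged, and do the same with \eqref{eq:coco}.

For a Markov kernel $\mathcal K$, we write $\mathcal K_x$ for the law of one step
from $x$, and $\mathcal K\rho=\int\mathcal K_x\,d\rho(x)$. For distributions
$\rho,\nu$, let $\tvd\rho\nu=\sup_A|\rho(A)-\nu(A)|$. Let
$\KL\rho\nu=\E_\rho[\log\frac{d\rho}{d\nu}]$ if $\rho\ll\nu$, and
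$\KL\rho\nu=\infty$ otherwise.

\begin{fact}[KL divergence; see \cite{DE97,PW25}]\label{fact:kl}
KL divergence is jointly convex in its two arguments. It satisfies the data
processing inequality $\KL{\mathcal K\rho}{\mathcal K\nu}\le\KL\rho\nu$ for every
Markov kernel $\mathcal K$, Pinsker's inequality
$\tvd\rho\nu^2\le\frac12\KL\rho\nu$, and the Donsker--Varadhan formula
\begin{equation}\label{eq:dv}
\KL\rho\nu=\sup\left\{\E_\rho[g]-\log\E_\nu[e^g]\ :\
g\text{ bounded and measurable}\right\}.
\end{equation}
\end{fact}

\begin{fact}[Pr\'ekopa--Leindler; see {\cite[Theorem 7.1]{Gar02}}]\label{fact:pl}
Let $\theta\in(0,1)$, and let $U,V,W:\R^d\to\R$ be measurable with $e^U,e^V,e^W$
integrable. If $W(\theta x+(1-\theta)y)\ge\theta U(x)+(1-\theta)V(y)$ for all
$x,y$, then
\[
\log\int e^W\ge\theta\log\int e^U+(1-\theta)\log\int e^V.
\]
\end{fact}

\subsection{Algorithm}

Algorithm~\ref{alg:hmc} is one iteration of the chain studied in \cite{LST20}. It
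uses the Hamiltonian $\ham(x,v)=f(x)+\frac12\norm v^2$. We denote its kernel by
$\tran$.

\begin{algorithm}[ht]
\caption{One iteration of Metropolized HMC from $x$, with step size $\eta$}
\label{alg:hmc}
\begin{algorithmic}[1]
\State Sample $v\sim\Nor(0,I_d)$.
\State Leapfrog: set $v'=v-\frac\eta2\nabla f(x)$, then $\tx=x+\eta v'$, then
$\tv=v'-\frac\eta2\nabla f(\tx)$.
\State Return $\tx$ with probability $\min\{1,e^{\ham(x,v)-\ham(\tx,\tv)}\}$, and
return $x$ otherwise.
\end{algorithmic}
\end{algorithm}

We recall the usual proof of stationarity.

\begin{lemma}\label{lem:stat}
$\tran\pis=\pis$.
\end{lemma}
\begin{proof}
The map $F(x,v)=(\tx,-\tv)$ is an involution, by direct substitution. It
preserves Lebesgue measure, being a composition of three shears and a sign
change. When $x\sim\pis$, the accepted pairs $(x,v)$ have density proportional to
$\min\{e^{-\ham},e^{-\ham\circ F}\}$, which is invariant under $F$. Hence $x$ and
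$\tx$ have the same law given acceptance. Upon rejection, the output is $x$
itself.
\end{proof}

\section{Gaussian minorization}
\label{sec:minor}

In this section we find a Gaussian component in every transition of the chain.
From now on, fix a step size $0<\eta<2/\sqrt L$, and define
\[
a=\frac{L\eta^2}{4}\in(0,1),\qquad p=(1-a)^{d/2},\qquad \sigma^2=(1-a)\eta^2,
\qquad m(x)=x-\frac{\eta^2}{2}\nabla f(x).
\]
The proposed point is $\tx=m(x)+\eta v$. Let $\gau$ be the kernel with the same
mean and smaller variance,
\[
\gau_x=\Nor\left(m(x),\sigma^2I_d\right).
\]

\begin{lemma}[Energy bound]\label{lem:energy}
For all $x,v\in\R^d$, the leapfrog step satisfies
\[
\ham(\tx,\tv)-f(x)\le\frac{\norm v^2}{2(1-a)}.
\]
\end{lemma}
\begin{proof}
Let $w=\frac\eta2(\nabla f(\tx)-\nabla f(x))$, so that
$\frac1{2L}\norm{\nabla f(\tx)-\nabla f(x)}^2=\frac1{2a}\norm w^2$. By
\eqref{eq:coco} with $y=\tx=x+\eta v'$,
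\begin{align*}
\ham(\tx,\tv)-f(x)
&\le\eta\inprod{\nabla f(\tx)}{v'}-\frac{\norm w^2}{2a}
+\frac12\norm{v'-\frac\eta2\nabla f(\tx)}^2\\
&=\frac12\norm{v'+\frac\eta2\nabla f(\tx)}^2-\frac{\norm w^2}{2a}
\;=\;\frac{\norm{v+w}^2}{2}-\frac{\norm w^2}{2a}.
\end{align*}
Finally, $\norm{v+w}^2\le\frac{\norm v^2}{1-a}+\frac{\norm w^2}{a}$ by convexity
of $\norm\cdot^2$.
\end{proof}

\begin{corollary}[Minorization]\label{cor:minor}
There is a Markov kernel $\rem$ such that $\tran=p\,\gau+(1-p)\rem$.
\end{corollary}
\begin{proof}
Fix $x$ and a Borel set $A$. Counting only accepted moves, and then using
Lemma~\ref{lem:energy},
\begin{align*}
\tran_x(A)
&\ge(2\pi)^{-d/2}\int\mathbf 1_A(m(x)+\eta v)\,
\min\left\{e^{-\norm v^2/2},\ e^{f(x)-\ham(\tx,\tv)}\right\}dv\\
&\ge(2\pi)^{-d/2}\int\mathbf 1_A(m(x)+\eta v)\,
\exp\left(-\frac{\norm v^2}{2(1-a)}\right)dv
\;=\;p\,\gau_x(A).
\end{align*}
Thus $\rem_x=(\tran_x-p\,\gau_x)/(1-p)$ is a probability measure.
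\end{proof}

\section{Mixing time bounds via entropy contraction}
\label{sec:mixing}

We begin with the standard estimate for the initial distribution, as in
\cite{DCWY19,LST20}.

\begin{lemma}[Initial divergence]\label{lem:init}
For $\pi_0=\Nor(x^*,L^{-1}I_d)$, we have $\KL{\pi_0}{\pis}\le\frac d2\log\kappa$.
\end{lemma}
\begin{proof}
The lower bound in \eqref{eq:assume}, based at $x^*$, gives
$1=\int e^{-f}\le e^{-f(x^*)}(2\pi/\mu)^{d/2}$. The upper bound then gives
$e^{-f(x)}\ge(\frac{\mu}{2\pi})^{d/2}e^{-L\norm{x-x^*}^2/2}$. Hence
$d\pi_0/d\pis\le\kappa^{d/2}$ everywhere.
\end{proof}

\subsection{One-step contraction}

We first treat $\gau$, and then pass to $\tran$.

\begin{lemma}[Gaussian contraction]\label{lem:gauss}
For every distribution $\rho$,
\[
\KL{\gau\rho}{\gau\pis}\le(1-\mu\sigma^2)\,\KL{\rho}{\pis}.
\]
\end{lemma}
\begin{proof}
Let $\theta=1-\mu\sigma^2$. For any $x,z$, with $\delta=\nabla f(x)-\nabla f(z)$,
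the two bounds in \eqref{eq:mono} give
\begin{equation}\label{eq:lip}
\begin{aligned}
\norm{m(x)-m(z)}^2
&=\norm{x-z}^2-\eta^2\inprod\delta{x-z}+\frac{\eta^4}{4}\norm\delta^2\\
&\le\norm{x-z}^2-\sigma^2\inprod\delta{x-z}\;\le\;\theta\norm{x-z}^2.
\end{aligned}
\end{equation}
In particular $\theta\ge0$. If $\theta=0$, then $m$ is constant and
$\gau\rho=\gau\pis$. So assume $\theta\in(0,1)$.

Fix a bounded measurable $g$, and define the bounded functions
$\varphi(x)=\E_{\gau_x}[g]$ and $\psi(x)=\log\E_{\gau_x}[e^g]$. Given $x,y$, let
$z=\theta x+(1-\theta)y$, so that $x-z=(1-\theta)(x-y)$. Applying \eqref{eq:dv},
\eqref{eq:lip} and \eqref{eq:sc} in turn, and using $(1-\theta)/\sigma^2=\mu$,
\begin{align*}
\varphi(x)-\psi(z)\le\KL{\gau_x}{\gau_z}=\frac{\norm{m(x)-m(z)}^2}{2\sigma^2}
&\le\frac\mu2\,\theta(1-\theta)\norm{x-y}^2\\
&\le\theta f(x)+(1-\theta)f(y)-f(z).
\end{align*}
This is the hypothesis of Fact~\ref{fact:pl} for $U=\varphi/\theta-f$, $V=-f$ and
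$W=\psi-f$. Since $\int e^{-f}=1$, it follows that
\[
\log\E_{\gau\pis}[e^g]=\log\E_{\pis}[e^\psi]
\ge\theta\log\E_{\pis}[e^{\varphi/\theta}].
\]
As $\E_{\gau\rho}[g]=\E_\rho[\varphi]$, another use of \eqref{eq:dv} gives
\[
\E_{\gau\rho}[g]-\log\E_{\gau\pis}[e^g]
\le\theta\left(\E_\rho[\varphi/\theta]-\log\E_{\pis}[e^{\varphi/\theta}]\right)
\le\theta\,\KL\rho\pis.
\]
The supremum of the left side over $g$ is $\KL{\gau\rho}{\gau\pis}$.
\end{proof}

\begin{proposition}[Contraction of Metropolized HMC]\label{prop:contract}
For every $0<\eta<2/\sqrt L$ and every distribution $\rho$,
\[
\KL{\tran\rho}{\pis}\le
\left(1-\mu\eta^2\left(1-\frac{L\eta^2}{4}\right)^{1+d/2}\right)\KL\rho\pis.
\]
\end{proposition}
\begin{proof}
By Corollary~\ref{cor:minor} and Lemma~\ref{lem:stat},
\[
\tran\rho=p\,\gau\rho+(1-p)\rem\rho,\qquad
\pis=\tran\pis=p\,\gau\pis+(1-p)\rem\pis.
\]
Apply joint convexity, and then Lemma~\ref{lem:gauss} to $\gau$ and data
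processing to $\rem$:
\[
\KL{\tran\rho}{\pis}
\le p\,\KL{\gau\rho}{\gau\pis}+(1-p)\,\KL{\rem\rho}{\rem\pis}
\le(1-p\mu\sigma^2)\,\KL\rho\pis.
\]
This is the claim, since $p\sigma^2=\eta^2(1-a)^{1+d/2}$.
\end{proof}

\subsection{High-accuracy mixing}

The main theorem follows by iterating Proposition~\ref{prop:contract}.

\begin{theorem}[Mixing of Metropolized HMC]\label{thm:main}
Let $f$ satisfy \eqref{eq:assume}, let $\eps\in(0,1)$, and let
$0<\eta\le(Ld)^{-1/2}$. Let $\pi_k$ be the law after $k$ iterations of
Algorithm~\ref{alg:hmc} from $\pi_0=\Nor(x^*,L^{-1}I_d)$. Then
$\tvd{\pi_k}{\pis}\le\eps$ whenever
\[
k\ge\frac{2}{\mu\eta^2}\log\left(1+\frac{d\log\kappa}{4\eps^2}\right).
\]
For $\eta=(Ld)^{-1/2}$, the factor in front of the logarithm is $2\kappa d$.
\end{theorem}
\begin{proof}
Here $a\le\frac1{4d}$, so Bernoulli's inequality gives
$(1-a)^{1+d/2}\ge1-\frac1{4d}-\frac18\ge\frac12$. By Pinsker's inequality,
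Proposition~\ref{prop:contract} and Lemma~\ref{lem:init},
\[
\tvd{\pi_k}{\pis}^2
\le\frac12\left(1-\frac{\mu\eta^2}{2}\right)^k\KL{\pi_0}{\pis}
\le\frac{d\log\kappa}{4}\,e^{-k\mu\eta^2/2}\le\eps^2.\qedhere
\]
\end{proof}

To compare with \eqref{eq:lst}, read each logarithm there as being at least $1$,
as usual. We may then assume $\eps\le\frac12$, in which case
\[
\log\left(1+\frac{d\log\kappa}{4\eps^2}\right)
\le\log\left(d\log\frac\kappa\eps\right)+2\log\frac1\eps.
\]
So the choice $\eta^2=1/(Ld)$ proves \eqref{eq:lst} with its first logarithm
removed and the product of the other two replaced by their sum.
Theorem~\ref{thm:main} also covers the step size
$\eta^2=1/(20Ld\log\frac\kappa\eps)$ used in \cite{LST20}. For that choice
$2/(\mu\eta^2)=40\kappa d\log\frac\kappa\eps$, and the iteration count is again
within \eqref{eq:lst}.

\appendix

\section{Gradient concentration}
\label{app:grad}

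This appendix is not used above. It shows that \eqref{eq:coco} and
Fact~\ref{fact:pl} also give the gradient concentration theorem of \cite{LST20},
with a Gaussian tail. The proof is the argument of \cite{Mau91,BL00}, with
distance measured between gradients.

\begin{proposition}
Let $f$ be convex and $L$-smooth, that is, allow $\mu=0$ in \eqref{eq:assume},
and let $\pis$ have density $e^{-f}$. Then for all $r>0$,
\[
\Pr_{\pis}\left[\norm{\nabla f}\ge\E_{\pis}\norm{\nabla f}+r\right]
\le e^{-r^2/(2L)}.
\]
\end{proposition}
\begin{proof}
The mean is finite, because $\nabla f$ is Lipschitz and logconcave distributions
have finite first moments. Fix $\lambda,M>0$ and $\theta\in(0,1)$, and let
$G=\min\{\norm{\nabla f},M\}$. For $z=\theta x+(1-\theta)y$, apply
\eqref{eq:coco}, whose proof does not need $\mu>0$, to the pairs $(x,z)$ and
$(y,z)$. The linear terms cancel on averaging, so
\begin{align*}
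\theta f(x)+(1-\theta)f(y)-f(z)
&\ge\frac{\theta\norm{\nabla f(x)-\nabla f(z)}^2
+(1-\theta)\norm{\nabla f(y)-\nabla f(z)}^2}{2L}\\
&\ge\frac{\theta(1-\theta)}{2L}\norm{\nabla f(x)-\nabla f(y)}^2\\
&\ge\theta(1-\theta)\left(\lambda G(x)-\lambda G(y)-\frac{L\lambda^2}{2}\right).
\end{align*}
Thus Fact~\ref{fact:pl} applies to $U=(1-\theta)\lambda G-f$,
$V=-\theta\lambda G-f$ and $W=\theta(1-\theta)\frac{L\lambda^2}{2}-f$. By
Jensen's inequality, $\log\int e^V\ge-\theta\lambda\E_{\pis}[G]$. Dividing by
$\theta$, we obtain
\[
\log\E_{\pis}\left[e^{(1-\theta)\lambda G}\right]
\le(1-\theta)\left(\lambda\E_{\pis}[G]+\frac{L\lambda^2}{2}\right).
\]
Let $\theta\downarrow0$ and $M\uparrow\infty$, using monotone convergence.
Markov's inequality with $\lambda=r/L$ finishes the proof.
\end{proof}

Since $e^{-s^2/2}\le e^{1/2-s}$ for all real $s$, the choice $r=c\sqrt L\log d$
gives the tail bound $3d^{-c}$ of \cite[Theorem 3.2]{LST20}.

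\end{document}
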